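# A tight lower bound on the number of open-loop steps in robust data-driven nonlinear predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust data-driven predictive controller of Alsalti et al. for feedback linearizable systems uses a terminal equality constraint and applies $d_{\max}$ inputs per optimization, where $d_{\max}$ is the largest relative degree. We show that this number cannot be lowered. For every $d_{\max}\ge2$, we construct a bilinear plant with three box-constrained inputs, together with exact basis functions, for which applying fewer inputs makes the closed loop diverge from certain initial conditions. This holds for every horizon $L\ge d_{\max}$, all positive weights, all persistently exciting data, all sufficiently small positive error bounds and every noise realization. The initial conditions have optimal cost $O(L)$, and the $d_{\max}$-step scheme practically stabilizes them. The order $L$ is optimal: for every plant in the class, given full-rank data and small errors, any number of steps yields practical exponential stability below a cost level proportional to $L$.

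## 1. Introduction

By the fundamental lemma of Willems et al. (2005), one recorded trajectory can replace the model in a predictive controller (Coulson et al., 2019). For linear systems with noisy outputs, Berberich et al. (2021) proved practical exponential stability of such a controller with a terminal equality constraint and a slack variable. Alsalti et al. (2022a,b) carried this result over to feedback linearizable systems described by basis functions. Their guarantee is semiglobal: it covers any prescribed cost level once the errors are small enough.

Both results require several inputs to be applied in open loop after each optimization. The number is the system order in the first case and the largest relative degree $d_{\max}$ in the second. For the usual one-step implementation, Berberich et al. (2021) obtain only a local guarantee, although it behaves almost identically in their simulation. The difficulty is attributed to the terminal equality constraint (Berberich et al., 2022). For linear systems, one-step guarantees have since been obtained by removing this constraint (Bongard et al., 2023) or replacing it with a terminal set and cost (Yang et al., 2026). Less frequent optimization normally reduces robustness (Grüne and Palma, 2015), so one may suspect that the multi-step requirement is an artifact of the proof.

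The closest negative result known to us is due to Grimm et al. (2004). In their examples, suitably chosen small perturbations keep model-based one-step predictive control away from the set point. These examples use state constraints, or a terminal constraint with a short horizon. They do not address multi-step schemes, or optimization problems relaxed so as to absorb the perturbations. Optimistic use of slack variables has been observed numerically to degrade performance (Reyes Premer et al., 2026). We are not aware of a lower bound on the number of steps that the robust data-driven scheme needs.

This paper makes three contributions. First, we show that the unmodified optimization problem is practically stabilizing with any number of steps below a cost level $c_1L$, for full-rank data and small errors (Theorem 1). Second, and mainly, for each $d_{\max}\ge2$ we give a bilinear three-input plant on which every scheme with fewer than $d_{\max}$ steps diverges from some initial conditions of cost at most $c_2L$ (Theorem 2). The same plant serves for all horizons, weights and persistently exciting data. It needs only small positive error bounds and no adversarial noise. Hence both the number $d_{\max}$ and the order $L$ are optimal. Third, for a five-input extension with one large input weight, we show that divergence can start in the interior of the nominal feasible set (Theorem 3).

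## 2. Preliminaries

### 2.1 Notation

We write $\mathbb Z_{[a,b]}$ for the integers from $a$ to $b$, and $z_{[a,b]}$ for the stacked vector of $z_a,\dots,z_b$. The Hankel matrix $H_L(z)$ has the columns $z_{[j,j+L-1]}$. A sequence is persistently exciting of order $L$ if this matrix has full row rank. We use $\sigma_{\min}$ and $\sigma_{\max}$ for extreme singular values and $\dagger$ for the Moore–Penrose inverse.

### 2.2 Discrete-time feedback linearizable systems

We consider systems with $m$ inputs, $m$ outputs and relative degrees $d_1,\dots,d_m$, in the normal form
$$
y_{i,k+d_i}=\phi_i(u_k,\Xi_k),\qquad \Xi_k=\big(y_{1,[k,k+d_1-1]},\dots,y_{m,[k,k+d_m-1]}\big)\in\mathbb R^n. \tag{1}
$$
Throughout, $d:=d_{\max}=\max_i d_i$. With $\Phi=(\phi_1,\dots,\phi_m)$, system (1) reads $\Xi_{k+1}=\mathcal A\Xi_k+\mathcal B\Phi(u_k,\Xi_k)$, where $(\mathcal A,\mathcal B)$ is in block-Brunovsky form and $\mathcal A^d=0$.

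We assume that $\Phi(0,0)=0$, that $\Phi(\cdot,\Xi)$ is a bijection with inverse $\gamma(\Xi,\cdot)$, and that $\Phi$ and $\gamma$ are locally Lipschitz. An input is *admissible* if it lies in a given compact set $\mathcal U$ with $0\in\operatorname{int}\mathcal U$. Offline and online measurements are $\tilde y_k=y_k+w_k$ with $\|w_k\|_\infty\le w^*$, and $\tilde\Xi_k$ is formed from $\tilde y$ as in (1).

### 2.3 Basis functions and data

Let $\Psi(u,\Xi)\in\mathbb R^r$ be locally Lipschitz basis functions, and let $\mathcal G\in\mathbb R^{m\times r}$ have full row rank and rows $g_i^\top$. The data are $\{u^{\rm d}_k\}_{k=0}^{N-1}$ and $\{\tilde\Xi^{\rm d}_k\}_{k=0}^{N}$. We write $\hat\Psi(u,\Xi)$ for the sequence $\{\Psi(u_k,\Xi_k)\}_k$.

**Assumption 1.** The bound $\|\Phi-\mathcal G\Psi\|_\infty\le\varepsilon^*$ holds on a compact set $\Omega$ that contains the noisy data. Furthermore, $K_w$ is a Lipschitz constant of $\Phi$ with respect to $\Xi$, in the $\infty$-norm, on a set containing the noisy and the noise-free data. It is chosen so large that $K_w\|\mathcal G^\dagger\|_\infty\ge2$.

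**Assumption 2.** The horizon satisfies $L\ge d$, and the matrix
$$
D=\begin{bmatrix}H_{L+d}(\hat\Psi(u^{\rm d},\tilde\Xi^{\rm d}))\\ H_1(\tilde\Xi^{\rm d}_{[0,N-L-d]})\end{bmatrix}
$$
has full row rank and more columns than rows.

**Remark 1.** Suppose that $\Phi=\mathcal G\Psi$ everywhere. Then $\Omega$ can be enlarged at will, and the noise-free data are a trajectory of the controllable pair $(\mathcal A,\mathcal{BG})$ with input $\hat\Psi(u^{\rm d},\Xi^{\rm d})$. If this input is persistently exciting of order $L+d+n$, the noise-free matrix $D$ has full row rank (Willems et al., 2005, Corollary 2). It then has $r(L+d)+n$ rows and at least $r(L+d+n)+n$ columns. Thus, for $L\ge d$ and small $w^*$, Assumption 2 holds with $\|D^\dagger\|_2$ uniformly bounded.

## 3. Multi-step data-driven nonlinear predictive control

Section 3.1 recalls the robust scheme and determines the cost at which it can depart from the true dynamics. Section 3.2 gives sufficient conditions for stability, which Section 4 shows to be tight.

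### 3.1 Robust scheme

Let $Q,R\succ0$, $\lambda_\alpha,\lambda_\sigma>0$ and $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$. Put
$$
\varepsilon=\max\{\varepsilon^*,w^*\}>0,\qquad \kappa=(\varepsilon^*+K_ww^*)\|\mathcal G^\dagger\|_\infty .
$$
At time $t$, the scheme of Alsalti et al. (2022a) solves
$$
J_t^*=\min_{\bar u,\bar y,\alpha,\sigma}\ \sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\varepsilon\|\alpha\|_2^2+\lambda_\sigma\|\sigma\|_2^2 \tag{2a}
$$
subject to
$$
\begin{bmatrix}\hat\Psi(\bar u,\bar\Xi)\\ \bar\Xi\end{bmatrix}+\begin{bmatrix}\sigma_\Psi\\ \sigma_\Xi\end{bmatrix}=\begin{bmatrix}H_{L+d}(\hat\Psi(u^{\rm d},\tilde\Xi^{\rm d}))\\ H_{L+d+1}(\tilde\Xi^{\rm d})\end{bmatrix}\alpha, \tag{2b}
$$
$$
\bar u_{[-d,-1]}=u_{[t-d,t-1]},\quad \bar y_{[-d,-1]}=\tilde y_{[t-d,t-1]},\quad \bar\Xi_L=0,\quad \bar u_k\in\mathcal U, \tag{2c}
$$
$$
\|\sigma\|_\infty\le K_\Psi w^*+\kappa(1+\|\alpha\|_1). \tag{2d}
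$$
Here $\sigma=(\sigma_\Psi,\sigma_\Xi)$, the inputs $\bar u_k$ are indexed by $\mathbb Z_{[-d,L-1]}$, and $\bar\Xi_{-d},\dots,\bar\Xi_L$ are formed from $\bar y$ as in (1). The number $K_\Psi\ge0$ is a Lipschitz constant of $\Psi$, whose value plays no role below.

The problem has a minimizer whenever it is feasible, because its sublevel sets are compact. All our results hold for every choice among the global minimizers.

**Algorithm 1** ($M$-step scheme, $1\le M\le L$). Solve (2) at the update time $t$, apply the first $M$ optimal inputs, and repeat at time $t+M$.

Alsalti et al. take $M=d$. The *window* at time $t$ is the true trajectory $(u_{[t-d,t-1]},\Xi_{[t-d,t]})$, whose inputs are always taken to be admissible.

In what follows, the constants $C$, the symbols $O(\cdot)$ and $o(1)$, and the meaning of "small $\varepsilon$" may depend on:

- the plant, $\mathcal U$, $\Omega$, the parameters of the scheme and the cost level under consideration;
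- upper bounds on $N$, $r$, $K_w$, $K_\Psi$, $\|\mathcal G\|_\infty$, $\|\mathcal G^\dagger\|_\infty$, $\|D^\dagger\|_2$ and $\max_\Omega\|\Psi\|_\infty$.

They are uniform in the noise and in time. Note that $\varepsilon/C\le\kappa\le C\varepsilon$.

We call a pair $(\bar u,\bar y)$ that satisfies (2c) a *plan*. It lies in $\Omega$ if all its pairs $(\bar u_k,\bar\Xi_k)$ do. Its *defect* is
$$
e_{i,k}=\bar y_{i,k+d_i}-\phi_i(\bar u_k,\bar\Xi_k),\qquad k\in\mathbb Z_{[-d,L-1]}.
$$
Let $\rho_{i,k}=\tilde y^{\rm d}_{i,k+d_i}-g_i^\top\Psi(u_k^{\rm d},\tilde\Xi_k^{\rm d})$ be the residual of the data. Let $W=H_{L+d}(\rho)$, with rows indexed like $e$. For $\nu\in\ker D$, define
$$
E(\nu)=\kappa\|\nu\|_1,\qquad \Pi(\nu)=\lambda_\alpha\varepsilon\|\nu\|_2^2 .
$$
Finally, let $b_1=1+1/\|\mathcal G^\dagger\|_\infty$ and $b_2=1+\|\mathcal G\|_\infty$. Assumption 1 gives $|\rho_{i,k}|\le\varepsilon^*+K_ww^*+w^*\le(b_1-\frac12)\kappa$, and hence
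$$
\|W\nu\|_\infty\le(b_1-\tfrac12)E(\nu). \tag{3}
$$
The next lemma says that, by adding $\nu$ to $\alpha$, the optimizer can buy a defect of order $E(\nu)$ at the price $\Pi(\nu)$.

**Lemma 1.** Let Assumptions 1 and 2 hold. There is $C_0>0$ such that the following is true for small $\varepsilon$ and every plan in $\Omega$.

(i) If $(\bar u,\bar y,\alpha,\sigma)$ is feasible and $\nu$ is the orthogonal projection of $\alpha$ onto $\ker D$, then the cost is at least $\Pi(\nu)$ and
$$
\|e-W\nu\|_\infty\le b_2E(\nu)+C_0\varepsilon(1+E(\nu)).
$$

(ii) If some $\nu\in\ker D$ satisfies
$$
\|e-W\nu\|_\infty\le b_1E(\nu)-C_0\varepsilon(1+E(\nu)),
$$
then the plan extends to a feasible point. Its cost is at most $\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+(1+C\varepsilon)\Pi(\nu)+C\varepsilon$.

*Proof.* Denote the right-hand side of (2b) by $(\psi,\zeta)$. By the definition of $\rho$ and linearity,
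$$
\zeta_{k+1}=\mathcal A\zeta_k+\mathcal B(\mathcal G\psi_k+(W\alpha)_k),\qquad (\psi,\zeta_{-d})=D\alpha .
$$
Hence (2b) holds if and only if $\sigma_\Xi$ is formed as in (1) from scalar sequences $\eta_{i,k}$ and
$$
D\alpha=(\hat\Psi(\bar u,\bar\Xi)+\sigma_\Psi,\ \bar\Xi_{-d}+\sigma_{\Xi,-d}), \tag{4a}
$$
$$
e_{i,k}+e'_{i,k}-(W\alpha)_{i,k}=g_i^\top\sigma_{\Psi,k}-\eta_{i,k+d_i}. \tag{4b}
$$
Here $e'_k=(\Phi-\mathcal G\Psi)(\bar u_k,\bar\Xi_k)$, so $\|e'\|_\infty\le\varepsilon^*$. Write $E=E(\nu)$.

(i) Since $\alpha-\nu=D^\dagger D\alpha$, equation (4a) gives $\|\alpha-\nu\|_1\le C(1+\|\sigma\|_\infty)$. Constraint (2d) gives $\|\sigma\|_\infty\le C\varepsilon+E+\kappa\|\alpha-\nu\|_1$. For small $\varepsilon$, these two bounds imply
$$
\|\alpha-\nu\|_1\le C(1+E),\qquad \|\sigma\|_\infty\le E+C\varepsilon(1+E).
$$
The claim follows from (4b), $\|W\|_\infty\le C\varepsilon$ and $\|\alpha\|_2\ge\|\nu\|_2$.

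(ii) For a vector $f$ indexed like $e$, set $\sigma_{\Xi,-d}=0$ and
$$
\sigma_{\Psi,k}=\frac{\mathcal G^\dagger f_k}{b_1\|\mathcal G^\dagger\|_\infty},\qquad \eta_{i,k+d_i}=-\frac{f_{i,k}}{b_1},\qquad \alpha=\nu+D^\dagger(\hat\Psi(\bar u,\bar\Xi)+\sigma_\Psi,\ \bar\Xi_{-d}).
$$
Then (4a) holds, $\|\sigma\|_\infty\le\|f\|_\infty/b_1$, and (4b) becomes $f=e+e'-W\alpha$. The right-hand side is affine in $f$, with a linear part of norm $O(\varepsilon)$. So there is a solution, and it satisfies $f=e-W\nu+O(\varepsilon(1+E))$.

Moreover, $\|\alpha-\nu\|_1\le C(1+E)$, and hence $\kappa\|\alpha\|_1\ge E-C\varepsilon(1+E)$. These constants do not depend on $C_0$. For large $C_0$, we therefore obtain $\|\sigma\|_\infty\le\kappa\|\alpha\|_1$, which implies (2d).

The cost bound follows from $\|\alpha\|_2^2\le\|\nu\|_2^2+C(1+E^2)$, $\|\sigma\|_2^2\le CE^2$ and $E^2\le C\varepsilon\Pi(\nu)$. ∎

We record two consequences. Let $\breve\Xi_k$ denote the true state at time $t+k$ under the planned inputs.

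**(A)** If an optimal plan lies in $\Omega$ and $J_t^*\le C$, then $E(\nu)=O(\sqrt\varepsilon)$ in Lemma 1(i). Hence $e=O(\sqrt\varepsilon)$ by (3). Local Lipschitz continuity of $\Phi$ then gives $\breve\Xi_k-\bar\Xi_k=O(\sqrt\varepsilon)$ over the horizon.

**(B)** Suppose admissible inputs steer the true system to $\Xi_{t+L}=0$. Replacing the past outputs by their measurements gives a plan with defect $O(\varepsilon)$. If this plan lies in $\Omega$, then $J_t^*$ exceeds its sum of stage costs by at most $O(\varepsilon)$. Indeed, by (3), Lemma 1(ii) applies to any $\nu\in\ker D$ for which $E(\nu)$ is a sufficiently large constant multiple of $\varepsilon$.

### 3.2 Sufficient conditions for stability

The case $M=d$ of the next theorem is, in substance, the result of Alsalti et al. (2022a,b). The deadbeat correction in the proof is theirs and that of Berberich et al. (2021). For $M<d$, we add the familiar observation that a long plan of bounded cost must pass close to the origin (compare Limon et al., 2006).

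**Theorem 1.** For every system (1) there is $c_1>0$, depending only on the system, $\mathcal U$, $Q$ and $R$, with the following property. Let Assumptions 1 and 2 hold, let $V>0$, and suppose that
$$
M\ge d\qquad\text{or}\qquad V\le c_1L .
$$
Let $\Omega\supseteq\mathcal U\times\{\|\Xi\|_\infty\le Y\}$ for some $Y\ge1+\sqrt{2V/\sigma_{\min}(Q)}$. Then there are $\bar\varepsilon,C>0$ and $\theta\in(0,1)$ such that the following holds for $\varepsilon\le\bar\varepsilon$ and every noise realization. If $J_0^*\le V$ and $\|y_{[-d,-1]}\|_\infty\le Y-1$, then Algorithm 1 is feasible at all update times and
$$
\|\Xi_t\|_2^2\le C\theta^t\|\Xi_0\|_2^2+C\sqrt\varepsilon\qquad\text{for all }t\ge0. \tag{5}
$$

*Proof.* Choose $u_{\rm in}>0$ with $\{\|u\|_2\le2u_{\rm in}\}\subseteq\mathcal U$. The deadbeat feedback $u=\gamma(\Xi,0)$ reaches the origin in $d$ steps without increasing $\|\Xi\|_2$. From $\|\Xi\|_2\le1$, its total cost is at most $c_0\|\Xi\|_2^2$ for some $c_0>0$.

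Fix $\delta\in(0,\frac12]$ with $5c_0\delta^2\le\sigma_{\min}(R)u_{\rm in}^2$. The deadbeat feedback is then admissible from $\|\Xi\|_2\le2\delta$. Set $c_1=\sigma_{\min}(Q)\delta^2/(4d)$.

Call an update time $t$ *good* if $J_t^*\le2V$ and $\|\tilde y_{[t-d,t-1]}\|_\infty\le Y$. At a good time, the optimal plan has $\|\bar y_k\|_\infty\le Y-1$ for $k\ge0$. It therefore lies in $\Omega$, as do the candidates below when $\varepsilon$ is small. We extend the plan by zeros beyond the horizon.

*Step 1: $\|\bar u_k\|_2\le u_{\rm in}$ for all $k\ge L+M-d$.* This is trivial if $M\ge d$, so let $V\le c_1L$. The states $\bar\Xi_{jd}$ with $0\le j<\lfloor L/d\rfloor$ consist of disjoint sets of penalized outputs, and $2V\le\sigma_{\min}(Q)\delta^2\lfloor L/d\rfloor$. Hence $\|\bar\Xi_{k_0}\|_2\le\delta$ for some $k_0\in\mathbb Z_{[0,L-d]}$. By (A), $\|\breve\Xi_{k_0}\|_2\le2\delta$.

Apply (B) to the planned inputs before $k_0$, followed by the deadbeat feedback. By optimality,
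$$
\sum_{k\ge k_0}\ell(\bar u_k,\bar y_k)\le4c_0\delta^2+O(\sqrt\varepsilon)\le\sigma_{\min}(R)u_{\rm in}^2,
$$
which proves the claim.

*Step 2: cost decrease.* Apply $\bar u_k$ to the true system for $0\le k<L+M-d$. Since $L\ge d$, these include the $M$ inputs that Algorithm 1 applies. For the next $d$ steps, use the input $\gamma(\Xi_{t+k},\bar v_k)$, where $\bar v_k=(\bar y_{i,k+d_i})_{i=1}^m$.

During these $d$ steps, $\Xi_{t+k}-\bar\Xi_k$ is multiplied by $\mathcal A$ at each step, so $\Xi_{t+L+M}=0$. Since $\bar u_k=\gamma(\bar\Xi_k,\bar v_k-e_k)$, the new inputs differ from $\bar u_k$ by $O(\sqrt\varepsilon)$. They are admissible by Step 1. Thus (A) and (B) give
$$
J_{t+M}^*\le J_t^*-\sum_{k=0}^{M-1}\ell(u_{t+k},y_{t+k})+C\sqrt\varepsilon . \tag{6}
$$
The new measurements are bounded by $Y-1+O(\sqrt\varepsilon)\le Y$.

*Step 3: convergence.* At a good time, $J_t^*\le C\|\Xi_t\|_2^2+C\varepsilon$. For $\|\Xi_t\|_2\le\delta$ this follows from (B) with the deadbeat feedback, and otherwise from $J_t^*\le2V$.

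Let $t$ be good with $J_t^*\le V$. By (6), the next $d$ update times are good for small $\varepsilon$. They cover at least $d$ time steps, so
$$
J_{t+dM}^*\le J_t^*-\sigma_{\min}(Q)\|\Xi_t\|_2^2+C\sqrt\varepsilon\le\theta_0J_t^*+C\sqrt\varepsilon
$$
for some $\theta_0\in(0,1)$. For small $\varepsilon$ the right-hand side is at most $V$, and the argument repeats. Finally, (A) gives $\|\Xi_{t+k}\|_2^2\le CJ_t^*+C\varepsilon$ for $0\le k\le M$ at every good time. This proves (5). ∎

## 4. Example

We now show that the alternative "$M\ge d$ or $V\le c_1L$" in Theorem 1 cannot be weakened, except in the value of $c_1$.

### 4.1 A bilinear plant

Let $d\ge2$, $K=2^{d+7}$ and $\mathcal U=[-1,1]^3$. Consider
$$
\begin{aligned}
y_{1,k+1}&=2y_{1,k}+u_{1,k}-(u_{1,k}+u_{2,k})\,y_{1,k},\\
y_{2,k+1}&=u_{1,k}+u_{2,k},\\
y_{3,k+d}&=(K+1-u_{1,k})\,y_{3,k+d-1}+u_{2,k}+u_{3,k}+4(1-u_{2,k})\,y_{1,k}.
\end{aligned}\tag{7}
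$$
The relative degrees are $(1,1,d)$. The equation $\Phi(u,\Xi)=v$ gives $u_1=v_1-2y_1+v_2y_1$, then $u_2=v_2-u_1$, and then $u_3$. Hence (7) is globally feedback linearizable with a polynomial $\gamma$.

We take $\Psi=\Phi$ and $\mathcal G=I$, so that $b_1=b_2=2$. Every $\varepsilon^*\ge0$ is then a valid error bound, and $K_w\ge2$ is fixed as in Assumption 1. Persistently exciting data exist: apply $u_k=\gamma(\Xi_k,v_k)$ from rest, with a small persistently exciting sequence $v$.

In the variables
$$
x_k=1-y_{1,k},\qquad z_k=y_{3,k+d-1},\qquad \mu_k=1-u_{1,k}\in[0,2],
$$
the first and third equations become
$$
x_{k+1}=\mu_kx_k-(1-u_{2,k})(1-x_k),\qquad z_{k+1}=(K+\mu_k)z_k+h_k, \tag{8}
$$
where $h_k=(1+u_{3,k})+(1-u_{2,k})(3-4x_k)$. For admissible inputs, three facts follow.

- **(F1)** If $x_k\le1$, then $x_{k+1}\le\mu_kx_k$. In particular, $x_k\le\xi$ with $\xi\in(0,1]$ implies $x_{k+1}\le2\xi$.
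- **(F2)** If $x_k\le\frac34$, then $h_k\ge0$.
- **(F3)** If $(u_{2,k},u_{3,k})=(1,-1)$, then $x_{k+1}=\mu_kx_k$ and $h_k=0$.

Put $T=L-d+1$. The terminal constraint reads
$$
\bar x_L=1,\qquad \bar y_{2,L}=0,\qquad \bar z_T=\dots=\bar z_L=0 .
$$
Let $\mathcal T$ be the set of windows with $\|\Xi_{[t-d,t]}\|_\infty\le2$ and
$$
2^{-L}\le x_t\le\tfrac54\,2^{-T},\qquad 0<z_t\le2K^{-T}. \tag{9}
$$
Every pair $(x_t,z_t)$ in (9) occurs in $\mathcal T$. To see this, take the constant past input $(0,1,-1)$, under which $x$ is constant, $y_2=1$ and $z_{k+1}=(K+1)z_k$.

The upper bound on $z_t$ in (9) is a point of no return.

**Lemma 2.** If $x_t\le\frac54 2^{-T}$ and $z_t\ge2K^{-T}$, then $z_k\to\infty$ under every admissible input sequence.

*Proof.* Let $t=0$. By (F1), $x_k\le\frac58$ for $k<T$ and $x_T\le\frac54$. By (F2), $z_T\ge K^Tz_0\ge2$.

Put $X_k=\max\{1,x_k\}$. From (8), $X_{k+1}\le4X_k$ and $h_k\ge-8X_k$. Hence $z_k\ge X_k$ implies $z_{k+1}\ge(K-8)z_k\ge4z_k\ge X_{k+1}$. Since $z_T\ge X_T$, the claim follows by induction. ∎

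### 4.2 Divergence with fewer than $d_{\max}$ steps

From a window in $\mathcal T$, the plant cannot reduce $z$ before time $T$, so the optimizer must buy a defect. A slightly smaller defect suffices if $z$ is amplified less in the first step. The optimizer therefore chooses $\bar\mu_0$ nearly as small as the constraint $\bar x_L=1$ permits. After this choice, $x$ needs $d$ steps to leave the interval in (9). Any earlier optimization repeats the choice, while the true $z$ keeps growing.

Define
$$
S=L\big(1+3\sigma_{\max}(R)+27\sigma_{\max}(Q)\big),\qquad c_2=500K^{d+2}S/L .
$$
The constant $c_2$ depends only on $d$, $Q$ and $R$.

**Theorem 2.** Consider (7) with $d\ge2$ and $\Psi=\Phi$. Fix any $L\ge d$, $Q,R\succ0$ and $\lambda_\alpha,\lambda_\sigma>0$. Fix any data trajectory whose noise-free sequence $\hat\Psi(u^{\rm d},\Xi^{\rm d})$ is persistently exciting of order $L+d+n$.

Then there are $\bar\varepsilon,\bar s,C>0$ with the following property. For all error bounds with $0<\varepsilon\le\bar\varepsilon$, there is a threshold $s_\varepsilon\in(0,C\sqrt\varepsilon]$ such that, for every offline and online noise realization and every initial window in $\mathcal T$ with $z_0\ge s_\varepsilon$:

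(i) If fewer than $d$ inputs are applied after each optimization, the plant reaches in finite time a state from which $y_{3,k}\to\infty$ under every admissible input sequence. Problem (2) is feasible at all earlier update times. The number of applied inputs may vary between updates.

(ii) If $z_0\le\bar s$, the $d$-step scheme is feasible at all update times and $\limsup_{t\to\infty}\|\Xi_t\|_2^2\le C\sqrt\varepsilon$.

(iii) If $z_0=s_\varepsilon$, then $J_0^*\le c_2L$.

*Proof.* By Remark 1, Assumption 2 holds for small $\varepsilon$, and $\Omega$ may be taken as large as needed. Let
$$
p=\min_{\nu\in\ker D\setminus\{0\}}\frac{\Pi(\nu)}{E(\nu)^2}.
$$
Since $1\le\|\nu\|_1/\|\nu\|_2\le\sqrt N$, we have $1/(C\varepsilon)\le p\le C/\varepsilon$.

Let $p_0$ be the same minimum for the noise-free matrix $D$, with the same $\varepsilon$ and $\kappa$. The kernel of a matrix of full row rank depends continuously on the matrix, so $p=(1+o(1))p_0$. Define
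$$
s_\varepsilon=K^{d-1}\sqrt{100K^{d+2}S/p_0}.
$$
This threshold is of exact order $\sqrt\varepsilon$ and does not depend on the noise realization.

Consider an update, at time $0$ without loss of generality, from a window in $\mathcal T$ with $s:=z_0\ge s_\varepsilon$. Put $q=s/K^{d-1}$. Then
$$
\sqrt\varepsilon/C\le q\le2K^{-L},\qquad pq^2\ge(100-o(1))K^{d+2}S. \tag{10}
$$
All estimates below are uniform over such windows.

*Step 1: the terminal constraint on $z$.* For planned inputs with $\bar\mu_k=1-\bar u_{1,k}$, define weights $\beta_{-d},\dots,\beta_{T-1}$ by
$$
\beta_{-1}=1,\qquad \beta_k=\beta_{k-1}/(K+\bar\mu_k).
$$
The weights with $k<0$ depend only on the window. We have $K^{d-1}\le\beta_{-d}\le(K+2)^{d-1}$, and consecutive weights decrease by a factor of at least $K$. Since $K=2^{d+7}$, this gives
$$
K^{d-1}\le\sum_{k=-d}^{T-1}\beta_k\le2K^{d-1}. \tag{11}
$$

The predicted sequence satisfies $\bar z_{k+1}=(K+\bar\mu_k)\bar z_k+\bar h_k+e_{3,k}$. The values $\bar z_{-d}$ and $\bar h_{-d},\dots,\bar h_{-1}$ are fixed by the measurements and differ from the true ones by $O(\varepsilon)$. Multiplying by $\beta_k$ and summing gives
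$$
\beta_{T-1}\bar z_T=\tilde s+\sum_{k=0}^{T-1}\beta_k\bar h_k+\sum_{k=-d}^{T-1}\beta_ke_{3,k}, \tag{12}
$$
where $\tilde s=s+O(\varepsilon)$ does not depend on the plan.

For $\nu\in\ker D$, define
$$
a_k(\nu)=2E(\nu)-(W\nu)_{3,k},\qquad F(\bar\mu,\nu)=\sum_{k=-d}^{T-1}\beta_ka_k(\nu).
$$
Thus $F$ is the part of $\tilde s$ that the defect bought with $\nu$ can cancel. By (3) and (11),
$$
\tfrac12E(\nu)\le a_k(\nu)\le\tfrac72E(\nu),\qquad \tfrac12K^{d-1}E(\nu)\le F(\bar\mu,\nu)\le7K^{d-1}E(\nu). \tag{13}
$$

*Step 2: a reference plan.* For $k\ge0$, use the inputs given by $(u_2,u_3)=(1,-1)$ and
$$
\mu_0^\circ=2^{1-L}/x_0\in[\tfrac45\,2^{2-d},\,2],\qquad \mu_k^\circ=2\quad(k\ge1).
$$
By (F3), the true response has $x_k=2^{k-L}$ for $1\le k\le L$. It also has $y_{2,L}=0$, since $L\ge2$. We claim that, uniformly in $\nu\in\ker D\setminus\{0\}$,
$$
J_0^*\le S+(1+o(1))\,\Pi(\nu)\,\frac{s^2}{F(\mu^\circ,\nu)^2}. \tag{14}
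$$

The right-hand side is invariant under positive scaling of $\nu$. Put $\tau=1-\varepsilon^{1/4}$, and scale $\nu$ so that $\tau F(\mu^\circ,\nu)=\tilde s$. By (13), $E=E(\nu)$ lies in $[q/8,3q]$.

Let the first two planned outputs equal the true response for $k\ge0$. Define the third by the defects $e_{3,k}=-\tau a_k(\nu)$ for $-d\le k<T$, and $e_{3,k}=0$ for $k\ge T$. By (12) and (F3), the terminal constraint holds.

All planned outputs are bounded by $3$. For $k\le0$, $\bar z_k$ differs from $z_k$ by at most $s+O(\varepsilon)$. For $k\ge0$, backward recursion from $\bar z_T=0$ gives $0\le\bar z_k\le\frac72E$. The stage costs therefore sum to at most $S-1$.

For $k<T$, inequality (3) gives
$$
|e_{3,k}-(W\nu)_{3,k}|=|2\tau E+(1-\tau)(W\nu)_{3,k}|\le2E-\tfrac12\varepsilon^{1/4}E .
$$
All other entries of $e$ are $O(\varepsilon)$, so the corresponding entries of $e-W\nu$ have modulus at most $\frac32E+O(\varepsilon)$. Since $\sqrt\varepsilon/C\le E\le1$, Lemma 1(ii) applies and proves (14).

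Now choose $\nu$ attaining $p$. From (14), (13) and (10),
$$
J_0^*\le S+(4+o(1))pq^2\le5pq^2 . \tag{15}
$$
In particular, (2) is feasible. If $s=s_\varepsilon$, the middle expression equals $S+(400+o(1))K^{d+2}S\le c_2L$. This proves (iii).

*Step 3: the defect of an optimal plan.* Let $(\bar u,\bar y,\alpha,\sigma)$ be optimal. By (15), $\varepsilon\|\alpha\|_2\le C$. Equation (4b) holds with $e'=0$ whether or not the plan lies in $\Omega$. Together with (2d), it bounds $e$, and hence the plan, by a constant that does not depend on $\Omega$. We take $\Omega$ large enough to contain all such plans.

Let $\nu^*$ be the projection of $\alpha$ onto $\ker D$, and let $E^*=E(\nu^*)$. Then $p(E^*)^2\le\Pi(\nu^*)\le J_0^*$, so $E^*\le\sqrt5\,q$. Lemma 1(i) and (3) give
$$
e_{3,k}\ge-a_k(\nu^*)-O(\varepsilon),\qquad \|e\|_\infty+4w^*\le\tfrac72\sqrt5\,q+O(\varepsilon)\le8q. \tag{16}
$$

The first equation in (8) is $4$-Lipschitz in $x_k$, and $|\bar x_{-1}-x_{-1}|\le w^*$. The true response $\breve x$ to the planned inputs therefore satisfies
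$$
|\breve x_k-\bar x_k|\le8q\,\frac{4^{k+1}}3\le\frac{64}3\Big(\frac4K\Big)^L<\frac18,\qquad 0\le k\le L. \tag{17}
$$
By (F1), $\breve x_k\le\frac58$ for $0\le k<T$. For these $k$ we obtain $\bar x_k\le\frac34$, and hence $\bar h_k\ge0$.

Since $\bar z_T=0$, equations (12) and (16) yield
$$
F(\bar\mu,\nu^*)\ge(1-o(1))s. \tag{18}
$$
By (13), $E^*\ge q/8$. Then (10) gives
$$
\Pi(\nu^*)\ge pq^2/64>K^{d+2}S. \tag{19}
$$

*Step 4: every optimal plan has $\bar\mu_0\le\frac54\mu_0^\circ$.* Suppose otherwise. Then $\bar\mu_0-\mu_0^\circ>\frac15 2^{2-d}>64/K$.

Compare the weights of the reference plan and the optimal plan. They agree for $k<0$. For $k=0$, the reference weight is larger by at least $64/(K(K+2)^2)$. For $k\ge1$, both weights lie in $[(K+2)^{-k-1},K^{-k-1}]$, and
$$
\sum_{k\ge1}\big(K^{-k-1}-(K+2)^{-k-1}\big)=\frac{4K+2}{(K-1)K(K+1)(K+2)}\le\frac4{K^3}.
$$
Using (13) and $K\ge512$, we obtain
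$$
F(\mu^\circ,\nu^*)-F(\bar\mu,\nu^*)\ge\frac{32E^*}{K(K+2)^2}-\frac{14E^*}{K^3}\ge\frac{14E^*}{K^3}\ge2K^{-d-2}F(\mu^\circ,\nu^*). \tag{20}
$$

Insert $\nu^*$ in (14), and use (18) and (20). For small $\varepsilon$,
$$
\Pi(\nu^*)\le J_0^*\le S+(1+o(1))(1-2K^{-d-2})^2\,\Pi(\nu^*)\le S+(1-K^{-d-2})\,\Pi(\nu^*).
$$
This contradicts (19).

*Step 5: proof of (i).* By Step 4 and (F1),
$$
\breve x_k\le\tfrac54\,2^{k-L}\le\tfrac54\,2^{-T},\qquad 1\le k\le d-1.
$$
For these $k$ we also have $\breve x_k\ge2^{-L}$. Otherwise (F1) would give $\breve x_L\le2^{-k}\le\frac12$, whereas (17) and $\bar x_L=1$ give $\breve x_L>\frac78$.

Thus $x$ stays in the interval (9) during any $M\le d-1$ applied steps. By (F2), $z$ grows by a factor of at least $K$ in each of them. If $z_M\ge2K^{-T}$, Lemma 2 applies. Otherwise the new window lies in $\mathcal T$, because $y_1\in[0,1]$ and $|y_2|\le2$, and it has $z_M\ge Ks$. The second case can occur only finitely often, which proves (i).

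*Step 6: proof of (ii).* By (16) and $\bar\Xi_L=0$, we have $\|\breve\Xi_L\|_2\le Cs$. If $s\le\bar s$ with $\bar s$ small, the deadbeat feedback is admissible from $\breve\Xi_L$.

At time $d$, the remaining $L-d$ planned inputs followed by $d$ deadbeat steps steer the true system to the origin, along a uniformly bounded trajectory. By (B), $J_d^*\le C$. Theorem 1 with $M=d$, started at time $d$, gives (ii). ∎

By (i) and (ii), there is a fixed set of initial windows with nonempty interior on which the two kinds of scheme separate. From each of its points, for all small $\varepsilon$, the $d$-step scheme practically stabilizes the plant and every shorter scheme loses it. Combining (i) and (iii) with Theorem 1 gives the following statement.

**Corollary 1.** Fix $2\le d\le L$ and $1\le M\le L$. Under the remaining hypotheses of Theorem 1, its conclusion holds for all systems (1) with $d_{\max}=d$ and all $V>0$ if and only if $M\ge d$. For $M<d$ and the setting of Theorem 2, the conclusion holds for $V\le c_1L$ and fails for $V\ge c_2L$.

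With fewer than $d$ steps, covering the level $V$ on this plant therefore requires a horizon that grows linearly in $V$. By Assumption 2, the data length must then grow at least linearly as well. With $d$ steps, the horizon $L=d$ suffices for every level.

**Remark 2.** Alsalti et al. state their guarantee on sublevel sets of $J_t^*+c\|\Xi_t\|_P^2$. The initial states in Theorem 2(iii) are bounded. For any fixed $c$ and $P$, they lie below one level of this function for all small $\varepsilon$, so the lower bound also applies to that formulation.

**Remark 3.** In their simulation, Alsalti et al. replace (2d) with $\|\sigma\|_\infty\le c\varepsilon$. For every fixed $c>0$, every $M<d$ and small $\varepsilon$, this variant loses feasibility on (7) even with noise-free measurements.

Indeed, $W=0$ in this case, so by (4) the feasible plans are exactly those with $\|e\|_\infty\le2c\varepsilon$. Start in $\mathcal T$ with the constant past input $(0,1,-1)$ and $z_0=2c\varepsilon\sum_k\beta_k(\mu^\circ)$. The reference plan with $e_{3,k}=-2c\varepsilon$ for $k<T$ is feasible, with cost at most $S$.

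As in Step 3, every feasible plan has $\bar h_k\ge0$ for $0\le k<T$. Hence $\sum_k\beta_k(\bar\mu)\ge\sum_k\beta_k(\mu^\circ)$ by (12). The comparison (20) with constant $a_k$ forces $\bar\mu_0\le\frac54\mu_0^\circ$. After $M<d$ steps, we thus have $x_M\le\frac54 2^{-T}$ and $z_M\ge2c\varepsilon K^d$. By (11) and (12), feasibility at time $M$ would require $z_M\le4c\varepsilon K^{d-1}$.

### 4.3 Divergence from the interior of the nominal feasible set

Let $\mathbb X_L$ be the set of states that admissible inputs can steer to the origin in $L$ steps. From $\mathbb X_L$, the nominal scheme (noise-free data and $\varepsilon=0$) converges for every $M$, by the standard argument of shifting the optimal solution. The initial states in Theorem 2 lie just outside $\mathbb X_L$. We now show that the failure is not confined to such states.

Add to (7) the two channels
$$
y_{4,k+1}=u_{4,k},\qquad y_{5,k+1}=\tfrac14y_{5,k}+u_{5,k},
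$$
and add the term
$$
\chi_k=u_{4,k}^2\,(4-y_{5,k}^2u_{4,k}^2)
$$
to the right-hand side of the third equation. Let $\mathcal U=[-1,1]^5$. The extended plant is polynomial and globally feedback linearizable, with $d_{\max}=d$. With $Q$, $R$ and $S$ as before, use the weights
$$
\operatorname{diag}(Q,1,1),\qquad \operatorname{diag}(R,R_4,1),\qquad R_4\ge2000K^{d+2}(S+11). \tag{21}
$$

**Theorem 3.** Consider the extended plant with $\Psi=\Phi$ and the weights (21). Let $d$, $L$, $\lambda_\alpha$, $\lambda_\sigma$ and the data satisfy the hypotheses of Theorem 2. There is $\Xi^\circ\in\operatorname{int}\mathbb X_L$ such that, for all small $\varepsilon>0$, some initial window with $\|\Xi_0-\Xi^\circ\|_2\le C\sqrt\varepsilon$ has the following properties for every noise realization. The optimal cost satisfies $J_0^*\le R_4/4$, the $d$-step scheme satisfies (5), and the divergence statement of Theorem 2(i) holds.

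*Proof.* Take the constant past input $(0,1,-1,0,0)$, with $y_2=1$ and $y_4=0$ throughout the window. Let $x_0=2^{-T}$, $y_{5,0}=3$ and $z_0=s$. Let $\Xi^\circ$ be the state for $s=0$.

For states near $\Xi^\circ$, use the reference inputs of Step 2 with $u_4=u_5=0$, modified at $k=0$ as follows. Set $u_{4,0}=\frac34$ and $u_{5,0}=-y_{5,0}/4$, and choose $u_{3,0}$ so that $z_1=0$. At $\Xi^\circ$ we have $\chi_0=-153/256$, and hence $u_{3,0}=-103/256$. By continuity, these inputs are admissible near $\Xi^\circ$. They give $\Xi_L=0$, so $\Xi^\circ\in\operatorname{int}\mathbb X_L$.

Now repeat the proof of Theorem 2 with three changes:

- Include $\chi_k$ in $h_k$.
- Replace $S$ with $S+11$, and start from $s=s_\varepsilon$.
- Complete the reference plan with $u_4\equiv0$, $u_{5,0}=-y_{5,0}/4$ and $u_{5,k}=0$ for $k\ge1$.

The added channels are uniformly bounded on all windows that occur. They contribute at most $11$ to the reference cost. Hence Steps 1 and 2 and the bounds (16) and (17) are unchanged. In particular, $J_0^*\le500K^{d+2}(S+11)\le R_4/4$, and Theorem 1 applies to the $d$-step scheme.

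The rest of Steps 3–5, and Lemma 2, only require that $\chi\ge0$ along the true trajectory and along the future part of each optimal plan. This holds whenever $|y_5u_4|\le2$.

At the first step of the first plan, $R_4\bar u_{4,0}^2\le J_0^*$ gives $|\bar u_{4,0}|\le\frac12$. The true and planned values of $|y_5|$ are at most $3+\frac18$ there, because (16) bounds the defect and the noise together by $8q\le\frac18$. At all later times, the true value is at most $\frac74$ under any admissible inputs. The planned values are at most $\frac14(3+\frac18)+1+\frac18<2$. Thus $\chi\ge0$ throughout, which completes the proof. ∎

From these initial conditions, the nominal one-step scheme converges. Declaring an arbitrarily small positive error bound makes the one-step scheme diverge from the corresponding initial condition, even if all data are exact.

## 5. Conclusions

We determined how many inputs the robust data-driven predictive controller with a terminal equality constraint must apply per optimization. For feedback linearizable systems with full-rank data and small errors, a guarantee on every cost level holds across the class exactly when at least $d_{\max}$ inputs are applied. With fewer inputs, the guaranteed level is proportional to the horizon, and one bilinear plant for each $d_{\max}\ge2$ shows that this order is optimal. The failure is caused by the optimizer's own use of the slack variable.

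These are worst-case statements. The plants have at least three inputs and are strongly unstable, the constants $c_1$ and $c_2$ are far apart, and the diverging initial conditions of bounded cost that we exhibit depend on $\varepsilon$. It remains open whether the same threshold holds for single-input systems, and whether fewer steps suffice for generic plants.
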